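# A Sharp Threshold and Hidden Convexity for an Indefinite Subproblem in Finite Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xue, and later Wang, Wang and Wang, add a term $\gamma z^2/2$ in the epigraph variable to the quadratic subproblem for finite minimax problems. This term removes no negative eigenvalue of the model matrix $B$, and we ask what it does when $B$ is indefinite. Suppose that the iterate is close to a solution with a unique multiplier and second-order sufficiency, that $B$ is close to the Hessian of the Lagrangian, and that $\gamma$ is small relative to the reciprocal of the distance to the solution. We find a threshold $\gamma^*$ above which every KKT point of the subproblem gives a step of Newton accuracy. If all functions are active at the solution, the threshold is exact: we list all spurious KKT points there, and show that deciding whether one exists is NP-hard. Under the strong second-order condition the KKT point is unique. Above further explicit thresholds, one Cholesky factorization certifies its global optimality, and a short-step interior-point method started near the central path solves the indefinite subproblem in $O(\sqrt m\log(1/\varepsilon))$ iterations without modifying the Hessian.

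*Mathematics subject classification:* 90C47, 90C55, 90C20.

*Key words:* Minimax optimization, Indefinite quadratic programming, Copositivity, Hidden convexity, Quadratic convergence.

## 1. Introduction

We consider the problem

$$(P):\qquad \min_{x\in\mathbf R^n}\ \phi(x),\qquad \phi(x)=\max_{1\le i\le m}f_i(x),$$

with twice continuously differentiable $f_i$. Sequential quadratic programming (SQP) methods for (P), such as those of Han [3] and Fletcher [4], linearize the constraints of its epigraph formulation. Wang, Wang and Wang [1] use a variant due to Xue [2]:

$$Q(x,B,\gamma):\quad\begin{cases}\displaystyle\min_{(d,z)}\ F(d,z)=\tfrac12 d^TBd+\tfrac\gamma2z^2+z,\\ \text{s.t. } f_i(x)-\phi(x)+\nabla f_i(x)^Td\le z,\quad i=1,\dots,m.\end{cases}$$

They add a trust region and divide the solution by $1+\gamma z$, an operation they call standardization. The case $\gamma=0$ is the classical subproblem.

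The reason given in [1] for the extra term is that $\mathrm{diag}(B,\gamma)$ is positive definite whenever $B$ is, and the value used there is $\gamma=10^{-5}$. Yet [1] also allows indefinite $B$, for which this reason gives nothing. *Does the term have any effect on the nonconvexity of the subproblem?*

That nonconvexity is an old difficulty. With the exact Hessian, the classical subproblem may be unbounded and have distant KKT points even at a nondegenerate solution. The local theory therefore selects a suitable KKT point. This is so in the work of Robinson [5], in Bonnans' theorem [6], which needs only a unique multiplier and second-order sufficiency, and in later extensions [7, 8].

Two kinds of remedy are known. One makes the subproblem convex by means of Debreu's lemma [9]; see [10]. This requires a perturbation whose rank is at least the number of negative eigenvalues. The other keeps the exact Hessian and controls the step with the help of a second, convex subproblem. The descent constraint of Gould and Robinson [11] is of this kind, and is the earlier work closest in purpose to ours.

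We show that the rank-one term $\gamma z^2/2$ is enough, however many negative eigenvalues there are. Our results hold near a solution satisfying Bonnans' assumptions, for $B$ near the Hessian of the Lagrangian and $\gamma\|x-x^*\|$ small.

1. For $\gamma>\gamma^*$, defined in (4.1), all KKT points give steps of Newton accuracy. Under the strong second-order condition there is only one (Theorem 4.1).
2. If all functions are active at the solution, the spurious KKT points there can be listed for every $\gamma\ge0$. They exist exactly when $\gamma<\gamma^*$ (Theorem 4.2).
3. Under the strong second-order condition and for larger $\gamma$, the subproblem has a checkable certificate of global optimality and a unique central path. Short-step path following then obeys the same order of iteration bound as for convex programs (Theorems 4.3 and 4.4).

To our knowledge these properties have not been observed before. Several tools are borrowed. The passage from a homogeneous quadratic problem to a section of its cone is familiar from copositive optimization [12]. Products of slack variables are used as in [13], and the estimate of the interior-point step follows [14]. Lemma 4.3 is Bonnans' semistability property.

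Section 2 describes the KKT points of the subproblem, and Section 3 states a local algorithm. Section 4 contains the analysis, Section 5 gives examples, and Section 6 concludes.

Norms are Euclidean unless marked otherwise, $e=(1,\dots,1)^T$, and $\circ$ is the componentwise product. We write

$$L(x,\lambda)=\sum_i\lambda_if_i(x),\qquad \Lambda=\{\lambda\ge0:e^T\lambda=1\},$$

$$a_i=f_i(x)-\phi(x)\le0,\qquad g_i=\nabla f_i(x),\qquad n_i=(-g_i,1).$$

## 2. The Subproblem

Put $w=(d,z)$ and $W=\mathrm{diag}(B,\gamma)$, and let $s_i(w)=n_i^Tw-a_i$ be the $i$th slack. A feasible $w$ is a KKT point of $Q(x,B,\gamma)$ with multiplier $y$ if

$$Bd+\sum_iy_ig_i=0,\qquad e^Ty=1+\gamma z,\qquad y\ge0,\qquad y\circ s(w)=0.\tag{2.1}$$

The first two equations say that $\nabla F(w)=\sum_i y_in_i$. If $\sigma=1+\gamma z>0$, the standardized quantities are

$$\bar d=d/\sigma,\qquad \bar z=z/\sigma,\qquad\bar\lambda=y/\sigma .$$

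**Lemma 2.1.** *Every KKT point satisfies*

$$d^TBd+\gamma z^2+z=\sum_iy_ia_i\le0.\tag{2.2}$$

*If $\sigma>0$, then $\bar\lambda\in\Lambda$ and*

$$B\bar d+\sum_i\bar\lambda_ig_i=0,\qquad (1-\gamma\bar z)a_i+g_i^T\bar d\le\bar z,\tag{2.3}$$

*with equality whenever $\bar\lambda_i>0$.*

*Proof.* By (2.1), $d^TBd=-\sum_i y_i(z-a_i)=-(1+\gamma z)z+\sum_i y_ia_i$. For (2.3), divide by $\sigma$ and use $1/\sigma=1-\gamma\bar z$. □

## 3. The Algorithm

For $\lambda\in\Lambda$, define the residual

$$\rho(x,\lambda)=\|\nabla_xL(x,\lambda)\|+\|\min(\lambda,-a)\|,$$

where the minimum is componentwise.

**Algorithm 3.1.**

*step 0* Choose $x_0$ and $\lambda_0\in\Lambda$, and set $k=0$.

*step 1* Set $\rho_k=\rho(x_k,\lambda_k)$, and stop if $\rho_k=0$.

*step 2* Set $B_k=\nabla^2_{xx}L(x_k,\lambda_k)$. Take either a constant $\gamma_k=\gamma$ (fixed rule) or $\gamma_k=\log(2+1/\rho_k)$ (residual rule).

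*step 3* Compute any KKT point of $Q(x_k,B_k,\gamma_k)$ and standardize it.

*step 4* Set $x_{k+1}=x_k+\bar d$ and $\lambda_{k+1}=\bar\lambda$, increase $k$, and return to step 1.

**Remark 3.1.** This is a local method. Large $\gamma$ should not be combined with the acceptance ratio of [1], whose denominator is $-F(\bar d,z)$. For $n=m=1$, $B=1$ and an inactive trust region, that denominator is

$$\tfrac12g^2(\sigma^2+\sigma-1),\qquad\sigma=1/(1+\gamma g^2),$$

which is negative once $\gamma g^2>(\sqrt5-1)/2$. For instance, take $\phi(x)=3x^2/2$, $B_k\equiv1$, any $\gamma>0$ and large $|x_0|$. The ratio is then $1/(1-\sigma-\sigma^2)>1$, and the method of [1] accepts the divergent sequence $x_k=(-2)^kx_0$. We use no convergence theorem from [1].

## 4. Convergence Analysis

Fix a point $x^*$. Let $I_A=\{i:f_i(x^*)=\phi(x^*)\}$, and let $g_i^*,n_i^*$ denote $g_i,n_i$ at $x^*$.

**Assumption 1.** The Hessians $\nabla^2f_i$ are Lipschitz continuous near $x^*$.

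**Assumption 2.** Exactly one $\lambda^*\in\Lambda$ supported on $I_A$ satisfies $\sum_i\lambda_i^*g_i^*=0$.

Put $H=\nabla^2_{xx}L(x^*,\lambda^*)$ and $I_+=\{i:\lambda^*_i>0\}$.

**Assumption 3.** $d^THd>0$ for every $d\ne0$ with $g_i^{*T}d\le0$, $i\in I_A$.

Some results need the following strong second-order condition, which implies Assumption 3.

**Assumption 4.** $d^THd>0$ for every $d\neq0$ with $g_i^{*T}d=0$, $i\in I_+$.

Neither strict complementarity nor independence of the active gradients is assumed.

### 4.1. The threshold

Define

$$\gamma^*=\sup\{-u^THu:\ g_i^{*T}u\le1,\ i\in I_A\}.\tag{4.1}$$

The feasible set is a neighbourhood of $0$. Hence $\gamma^*\ge0$, with equality exactly when $H\succeq0$.

**Lemma 4.1.** *Under Assumptions 2 and 3, the supremum in (4.1) is attained. For each $\gamma_0>\gamma^*$ there are $\mu,\eta>0$ such that*

$$d^TBd+\gamma_0z^2\ge\mu\|w\|^2$$

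*whenever $\|B-H\|\le\eta$ and $g_i^{*T}d\le z+\eta\|w\|$ for all $i\in I_A$.*

*Proof.* The feasible points of (4.1) with $u^THu\le0$ form a compact set, since otherwise a limit of normalized points would violate Assumption 3. This proves attainment.

If the second claim fails, we obtain in the limit a unit vector $(d,z)$ with $g_i^{*T}d\le z$ on $I_A$ and $d^THd+\gamma_0z^2\le0$. Averaging the constraints with $\lambda^*$ gives $z\ge0$. The case $z=0$ contradicts Assumption 3. If $z>0$, then $d/z$ is feasible in (4.1), so $d^THd\ge-\gamma^*z^2$. This contradicts $\gamma_0>\gamma^*$. □

A second threshold, which is a generalized eigenvalue, is

$$\gamma_c=\inf\Big\{t\ge0:\ \mathrm{diag}(H,0)+t\sum_i\lambda_i^{*2}n_i^*n_i^{*T}\succ0\Big\}.\tag{4.2}$$

**Lemma 4.2.** *Under Assumptions 2 and 4, $\gamma^*\le\gamma_c<\infty$.*

*Proof.* The kernel of the sum in (4.2) consists of the $(d,z)$ with $g_i^{*T}d=z$ on $I_+$. Averaging gives $z=0$, so $\mathrm{diag}(H,0)$ is positive definite on this kernel. A symmetric matrix that is positive definite on the kernel of $P\succeq0$ becomes positive definite after adding a large multiple of $P$ [9]. Thus $\gamma_c<\infty$.

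If $u$ is feasible in (4.1), the numbers $\lambda_i^*(1-g_i^{*T}u)$ are nonnegative and sum to one. Their squares therefore sum to at most one. Testing (4.2) on $(u,1)$ gives $u^THu+t>0$ for every $t>\gamma_c$. □

**Lemma 4.3.** *Under Assumptions 2 and 3 there is $C_0$ with the following property. Let $\lambda\in\Lambda$ be supported on $I_A$, put $\ell=\lambda-\lambda^*$, and suppose that*

$$H\xi+\sum_i\ell_ig_i^*=h,\qquad g_i^{*T}\xi-\omega\le p_i\quad(i\in I_A),\tag{4.3}$$

*with equality whenever $\lambda_i>0$. If $\xi,p,h$ are sufficiently small, then*

$$\|\xi\|+|\omega|+\|\ell\|\le C_0(\|p\|+\|h\|).$$

*Proof.* Otherwise there is a sequence with $(\xi,p,h)\to0$ and $(p,h)=o(N)$, where $N=\|\xi\|+|\omega|+\|\ell\|$. Every limit point of $\lambda$ is a multiplier, so $\lambda\to\lambda^*$.

Let $(\hat\xi,\hat\omega,\hat\ell)\neq0$ be a limit point of $(\xi,\omega,\ell)/N$. Then

$$H\hat\xi+\sum_i\hat\ell_ig_i^*=0,\qquad e^T\hat\ell=0,\qquad g_i^{*T}\hat\xi\le\hat\omega\quad(i\in I_A),$$

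with equality if $i\in I_+$ or $\hat\ell_i\ne0$. Moreover, $\hat\ell_i\ge0$ for $i\notin I_+$.

Averaging with $\lambda^*$ gives $\hat\omega=0$. Multiplying the first equation by $\hat\xi$ gives $\hat\xi^TH\hat\xi=0$, so $\hat\xi=0$ by Assumption 3. Now $\lambda^*+t\hat\ell$ is a multiplier for small $t>0$. Hence $\hat\ell=0$, a contradiction. □

**Theorem 4.1.** *Suppose that Assumptions 1–3 hold, and let $\gamma_0>\gamma^*$. There are $c,C>0$ such that, with $r=\|x-x^*\|$, the conditions*

$$r\le c,\qquad\|B-H\|\le c,\qquad\gamma\ge\gamma_0,\qquad\gamma r\le c\tag{4.4}$$

*imply the following.*

(1) *$Q(x,B,\gamma)$ has a global minimizer.*

(2) *Every KKT point, with any of its multipliers, satisfies $\sigma\ge1/2$ and*

$$\|x+\bar d-x^*\|+\|\bar\lambda-\lambda^*\|\le Cr\,(\|B-H\|+\gamma r).\tag{4.5}$$

(3) *If Assumption 4 also holds, the KKT point is unique.*

*Proof.* The constants below depend only on the problem and on $\gamma_0$. We decrease $c$ as needed.

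Choose $K$ with $|a_i|\le Kr$ and $\|g_i-g_i^*\|\le Kr$ on $I_A$. Every feasible $w$ satisfies

$$g_i^{*T}d\le z+Kr(1+\|w\|)\qquad(i\in I_A).\tag{4.6}$$

Suppose $Kr\le\eta/2$. For feasible $w$ with $\|w\|\ge2Kr/\eta$, Lemma 4.1 gives

$$d^TBd+\gamma z^2\ge\mu\|w\|^2.\tag{4.7}$$

Thus $F$ is coercive on the feasible set, which proves (1).

Averaging (4.6) with $\lambda^*$ gives $-z\le Kr(1+\|w\|)$. At a KKT point, either $\|w\|<2Kr/\eta$, or (2.2) and (4.7) give

$$\mu\|w\|^2\le-z\le Kr(1+\|w\|).$$

In both cases

$$\|w\|=O(\sqrt r).\tag{4.8}$$

Consequently $z\ge-2Kr$ and $\sigma\ge1-2Kc\ge1/2$. The constraints outside $I_A$ have positive slack, so $\bar\lambda$ is supported on $I_A$.

Put

$$\xi=x+\bar d-x^*,\qquad\omega=\bar z+\phi(x)-\phi(x^*),\qquad\ell=\bar\lambda-\lambda^*.$$

By (4.8), $\xi$ and $\omega$ are $O(\sqrt r)$. Taylor's formula gives

$$f_i(x)+g_i^T(x^*-x)=\phi(x^*)+O(r^2)\quad(i\in I_A),$$

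$$\nabla_xL(x,\lambda^*)=H(x-x^*)+O(r^2).$$

Substituting into (2.3), we obtain (4.3) with

$$p_i=\gamma\bar za_i+O(r^2+r\|\xi\|),\qquad h=O\big(\|B-H\|(r+\|\xi\|)+r^2+r\|\ell\|\big).$$

Let $N=\|\xi\|+|\omega|+\|\ell\|$. Since $|\bar z|\le|\omega|+O(r)$, the conditions (4.4) yield

$$\|p\|+\|h\|=O\big(r(\|B-H\|+\gamma r)+cN\big).$$

As $N$ is bounded, Lemma 4.3 applies for small $c$. The term $cN$ can be absorbed into its left side, and (4.5) follows.

Finally, let $w,w'$ be KKT points with multipliers $y,y'$. By (4.5), both multipliers are positive on $I_+$. Hence $n_i^T(w-w')=0$ for $i\in I_+$. Also

$$(w-w')^TW(w-w')=(y-y')^T\big(s(w)-s(w')\big)\le0.$$

Fix $t>\gamma_c$. For small $c$, the matrix $W+t\sum_i\lambda_i^{*2}n_in_i^T$ is positive definite. Therefore $w=w'$. □

**Remark 4.1.** A trust region $\|d\|_\infty\le\Delta$, as in [1], only adds a nonpositive term to the right side of the equation in (2.2). So (4.8) still holds. If $\Delta$ exceeds a suitable multiple of $\sqrt r$, the trust region is inactive at every KKT point and the theorem is unchanged.

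We next show that $\gamma^*$ cannot be replaced by a smaller number depending only on the active functions.

**Theorem 4.2.** *Suppose that Assumptions 2 and 3 hold, that $I_A=\{1,\dots,m\}$, and that $\gamma\ge0$. The nonzero KKT points of $Q(x^*,H,\gamma)$ are exactly*

$$(d,z)=\frac{(u,1)}{v-\gamma},\tag{4.9}$$

*where $u$ is a KKT point of (4.1) with value $v=-u^THu>\gamma$. Their standardizations $(u,1)/v$ do not depend on $\gamma$.*

*In particular, nonzero KKT points exist if and only if $\gamma<\gamma^*$. In that case $Q(x,B,\gamma)$ is unbounded below for all $(x,B)$ near $(x^*,H)$.*

*Proof.* Here $a=0$, and averaging the constraints shows that $z\ge0$. If a KKT point has $z=0$, then (2.2) and Assumption 3 give $d=0$. If $z>0$, then $u=d/z$ is a KKT point of

$$\min\{\tfrac12u^THu:\ g_i^{*T}u\le1,\ i=1,\dots,m\}$$

with multiplier $y/z$. Equation (2.2) gives $v=\gamma+1/z$, which is (4.9).

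Conversely, let $u$ be a KKT point of this problem, with multiplier $\nu$ and value $v>\gamma$. Complementarity gives $e^T\nu=v$. So (4.9) satisfies (2.1) with $y=z\nu$, and $\sigma=zv$. The largest value of $v$ is $\gamma^*$, by Lemma 4.1.

If $\gamma<\gamma^*$, shrink a maximizer of (4.1) slightly to obtain $u$ with all $g_i^{*T}u<1$ and $u^THu+\gamma<0$. For nearby $(x,B)$, the ray $t(u,1)$, $t\ge0$, is feasible and $F\to-\infty$ along it. □

Thus, as $\gamma$ increases, each spurious point moves outward along a fixed ray and disappears when $\gamma$ reaches its value $v$. No new point is created.

### 4.2. Hidden convexity

Let $x$ be arbitrary. Let $\hat w$ be a KKT point of $Q(x,B,\gamma)$ with $\sigma>0$ and standardized multiplier $\hat\lambda$. For $\beta>0$ and $0<\kappa\le1$, define

$$\hat n=\sum_i\hat\lambda_in_i,\qquad M(\beta,\kappa)=W-\beta\hat n\hat n^T+\kappa\beta\sum_i\hat\lambda_i^2n_in_i^T.$$

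Call $(w,y)$ *$\tau$-centred* if $s=s(w)>0$, $y>0$ and

$$\nabla F(w)=\sum_iy_in_i,\qquad\|s\circ y-\tau e\|\le\tau/4.$$

The standard short step from such a pair sets $\tau^+=(1-1/(10\sqrt m))\tau$ and adds to $(w,y)$ the solution of

$$W\Delta w=\sum_i\Delta y_in_i,\qquad\Delta s_i=n_i^T\Delta w,\qquad y\circ\Delta s+s\circ\Delta y=\tau^+e-s\circ y.\tag{4.10}$$

**Theorem 4.3.** (1) *If $M(\beta,1)\succ0$ for some $\beta>0$, then $\hat w$ is the only KKT point and the unique global minimizer. Moreover, $F$ is strictly convex and increasing along every feasible segment starting at $\hat w$.*

(2) *Suppose that $M(\beta,1/(8m))\succ0$ for some $\beta>0$. For every $\tau>0$, the barrier function $F-\tau\sum_i\log s_i$ has exactly one stationary point. At every $\tau$-centred pair,*

$$W+\sum_i\frac{y_i}{s_i}n_in_i^T\succ0,\qquad F(w)-F(\hat w)\le\tfrac54m\tau,$$

*and the short step produces a $\tau^+$-centred pair. Hence, from a $\tau_0$-centred pair, accuracy $\varepsilon<m\tau_0$ is reached within $\lceil10\sqrt m\log(5m\tau_0/(4\varepsilon))\rceil$ steps.*

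*Proof.* Let $M(\beta,\kappa)\succeq\mu I$ with $\mu>0$. For feasible $w$, put

$$\delta=w-\hat w,\qquad\pi(w)=\sum_i\hat\lambda_is_i(w)=\hat n^T\delta.$$

Whenever $\hat\lambda_i>0$, we have $n_i^T\delta=s_i(w)\ge0$. Therefore $\sum_i\hat\lambda_i^2(n_i^T\delta)^2\le\pi^2$, and

$$\delta^TW\delta\ge\mu\|\delta\|^2+(1-\kappa)\beta\pi^2.\tag{4.11}$$

Since $\nabla F(\hat w)^T\delta\ge0$, the function $t\mapsto F(\hat w+t\delta)$ is strictly convex and increasing on $[0,1]$ for $\delta\ne0$. Its derivative at $t=1$ is positive, so $w$ is not a KKT point. This proves (1).

Now take $\kappa=1/(8m)$. At a $\tau$-centred pair,

$$\delta^TW\delta\le\nabla F(w)^T\delta=y^T\big(s(w)-s(\hat w)\big)\le\tfrac54m\tau.$$

Convexity along the segment gives $F(w)-F(\hat w)\le\nabla F(w)^T\delta$, which proves the bound on the objective. By (4.11), $w$ lies in the convex set

$$\Omega_\tau=\{w:\ s(w)>0,\ \tfrac78\beta\pi(w)^2\le\tfrac54m\tau\}.$$

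Since $\hat\lambda_is_i\le\pi$, throughout $\Omega_\tau$ we have

$$\frac{\tau}{s_i^2}\ge\frac{7\beta\hat\lambda_i^2}{10m}.\tag{4.12}$$

The Hessian of the barrier function on $\Omega_\tau$ therefore dominates $M(\beta,\kappa)\succ0$. Each stationary point is $\tau$-centred with $y_i=\tau/s_i$, and so lies in $\Omega_\tau$. Hence there is at most one. A minimizer exists because (4.11) makes the barrier function coercive.

At a $\tau$-centred pair, $s_iy_i\ge3\tau/4$. Thus (4.12) gives

$$\frac{y_i}{s_i}\ge\frac{21\beta\hat\lambda_i^2}{40m}\ge4\kappa\beta\hat\lambda_i^2,$$

and consequently

$$W+\frac14\sum_i\frac{y_i}{s_i}n_in_i^T\succ0.\tag{4.13}$$

The matrix in the statement, which arises on eliminating $\Delta y$ from (4.10), is therefore positive definite.

Put $u_i=\sqrt{y_i/s_i}\,\Delta s_i$ and $v_i=\sqrt{s_i/y_i}\,\Delta y_i$. By (4.10) and (4.13),

$$u^Tv=\Delta w^TW\Delta w\ge-\|u\|^2/4.$$

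It follows that $\|u+v\|^2\ge\frac12\|u\|^2+\|v\|^2\ge\sqrt2\|u\|\|v\|$. Since $\|\tau^+e-s\circ y\|\le0.35\tau$, we obtain

$$\|\Delta s\circ\Delta y\|\le\|u\|\|v\|\le\frac{(0.35\tau)^2}{\sqrt2\cdot0.75\tau}<0.12\tau<\frac{\tau^+}4.$$

For $0\le t\le1$,

$$(s+t\Delta s)\circ(y+t\Delta y)=(1-t)s\circ y+t\tau^+e+t^2\Delta s\circ\Delta y>0.$$

Hence both factors remain positive. At $t=1$ this identity and the first equation of (4.10) show that the new pair is $\tau^+$-centred. The iteration bound follows. □

**Theorem 4.4.** *Suppose that Assumptions 1–4 hold, that $0<\kappa\le1$, and that $\gamma_0>\gamma_c/\kappa$. For sufficiently small $c$, the conditions (4.4) imply $M(\gamma_0,\kappa)\succ0$ at the unique KKT point. Thus part (1) of Theorem 4.3 applies when $\gamma_0>\gamma_c$, and part (2) applies when $\gamma_0>8m\gamma_c$.*

*Proof.* Theorem 4.1 applies by Lemma 4.2. As $c\to0$, it gives $\hat\lambda\to\lambda^*$ and $\hat n\to(0,1)$, uniformly under (4.4). Since $W\succeq\mathrm{diag}(B,\gamma_0)$, the matrix $M(\gamma_0,\kappa)$ dominates one that tends to

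$$\mathrm{diag}(H,0)+\kappa\gamma_0\sum_i\lambda_i^{*2}n_i^*n_i^{*T}.$$

This limit is positive definite by (4.2). □

### 4.3. Local convergence

**Theorem 4.5.** *Suppose that Assumptions 1–3 hold, and put $t_k=\|x_k-x^*\|+\|\lambda_k-\lambda^*\|$. Use either the fixed rule with $\gamma>\gamma^*$ or the residual rule. If $t_0$ is sufficiently small, then Algorithm 3.1 is well defined for every choice of KKT points, and it stops at or converges to $(x^*,\lambda^*)$. Moreover,*

$$t_{k+1}=O(t_k^2)\ \text{ for the fixed rule},\qquad t_{k+1}=O\big(t_k^2\log(1/t_k)\big)\ \text{ for the residual rule}.$$

*Proof.* We first check that $\rho=\rho(x,\lambda)$ is comparable to $t=\|x-x^*\|+\|\lambda-\lambda^*\|$ for small $t$. Lipschitz continuity gives $\rho=O(t)$.

For the converse, let $J=\{i:\lambda_i>-a_i\}$, which is contained in $I_A$. We have $|a_i|\le\rho$ on $J$ and $\lambda_i\le\rho$ off $J$. Restricting $\lambda$ to $J$ and normalizing gives $\lambda'\in\Lambda$ with $\lambda'-\lambda=O(\rho)$. With $\xi=x-x^*$ and $\omega=\phi(x)-\phi(x^*)$, Taylor's formula shows that $\lambda'$ satisfies (4.3) with $p,h=O(\rho+t^2)$. Lemma 4.3 gives $t=O(\rho+t^2)$, and hence $t=O(\rho)$.

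The residual rule therefore has $\gamma_k=\log(1/t_k)+O(1)$. Also $\|B_k-H\|=O(t_k)$. For small $t_k$, both rules satisfy (4.4), with $\gamma_0=\gamma$ and $\gamma_0=\gamma^*+1$ respectively. Estimate (4.5) gives the stated bounds and $t_{k+1}\le t_k/2$. Induction completes the proof. □

## 5. Examples

All values in this section are exact. For the first two examples, work on the subspace $E=\{x\in\mathbf R^m:e^Tx=0\}$ and take

$$f_i(x)=-mx_i+\tfrac12x^TSx,\qquad i=1,\dots,m,$$

with $S$ symmetric. At $x^*=0$ all functions are active, $\lambda^*=e/m$, and Assumptions 1–4 hold. The substitution $p=u+e/m$ turns (4.1) into

$$\gamma^*=\max_{p\in\Lambda}\ -(p-e/m)^TS(p-e/m).\tag{5.1}$$

**Example 5.1 (exponentially many spurious points).** Let $S=-I$, so that $H$ is negative definite. The KKT points of (5.1) are the uniform vectors on nonempty subsets. A subset of size $j$ has value $v=1/j-1/m$.

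By Theorem 4.2, the classical subproblem has $2^m-2$ spurious KKT points, and all of them disappear at $\gamma^*=1-1/m$. The quadratic form in (4.2) is $(t-1)\|d\|^2+tz^2/m$, so $\gamma_c=1$.

Table 1: Number of nonzero KKT points at $x^*$ for $m=10$.

| $\gamma$ | $0$ | $10^{-5}$ | $0.12$ | $0.3$ | $0.5$ | $\ge0.9$ |
|---|---|---|---|---|---|---|
| Number | 1022 | 1022 | 385 | 55 | 10 | 0 |

**Example 5.2 (the threshold is NP-hard).** Let $S=I+A$, where $A$ is the adjacency matrix of a cubic graph with $m$ vertices and independence number $\alpha$. The Motzkin–Straus theorem [15] states that $\min_{p\in\Lambda}p^TSp=1/\alpha$. Since $Se=4e$, equation (5.1) gives

$$\gamma^*=4/m-1/\alpha.$$

For an integer $j\ge m/4$, take $\gamma=4/m-1/j$. A spurious KKT point then exists if and only if $\alpha>j$. The independent set problem is NP-complete for cubic graphs [16, problem GT20], and always $\alpha\ge m/4$. The data are rational in a rational basis of $E$. Hence deciding whether a spurious point exists is NP-hard. The residual rule avoids computing $\gamma^*$.

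**Example 5.3 (convexification of $B$ fails).** In $\mathbf R^2$, let

$$f_1=\tfrac12(x_1^2+4x_1x_2+x_2^2),\qquad f_2=f_1-x_1,\qquad f_3=f_1-x_2.$$

At $x^*=0$ we have $\lambda^*=(1,0,0)$. Assumptions 1–3 hold, Assumption 4 fails, and $\gamma^*=3$. So Theorem 4.5 applies.

Suppose that some matrices $B(x)\to\bar B$ give $x+\bar d=o(\|x\|)$ as $x\to0$. By (2.3),

$$(H-\bar B)x+o(\|x\|)=(\bar\lambda_2,\bar\lambda_3)\ge0.$$

Approaching $0$ from opposite directions gives $\bar B=H$, which is indefinite. Thus no convergent family of positive semidefinite matrices gives a superlinear step from all nearby points.

**Example 5.4 (the upper restriction on $\gamma$).** Let $\phi(x)=\max(x,-x)$, $B=H=0$ and $x>0$. For $\gamma x<1$, the only KKT point is $d=z=-x$, and

$$x+\bar d=-\frac{\gamma x^2}{1-\gamma x}.$$

For $\gamma x\ge1$, every KKT point has $\sigma=0$, and standardization is undefined. So neither the term $\gamma r^2$ in (4.5) nor the order $1/r$ of the upper bound on $\gamma$ in (4.4) can be improved.

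## 6. Conclusions

The term $\gamma z^2/2$ leaves every negative eigenvalue of the subproblem in place. Nevertheless, near a solution with a unique multiplier and second-order sufficiency, it removes all distant KKT points for $\gamma$ between $\gamma^*$ and a constant multiple of $1/\|x-x^*\|$. The lower threshold is exact when all functions are active. Under the strong second-order condition, larger values in this range also give a global optimality certificate and the path-following bound of convex programming.

The results are local in the iterate, and the path-following bound assumes a centred starting pair. We have not determined the exact threshold in the presence of inactive functions, nor whether the factor $m$ in Theorem 4.4 is necessary.
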